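# How much non-determinism can opinion dynamics tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Hegselmann-Krause (HK) system*, each of $n$ agents in $\mathbb R^d$ repeatedly moves to the average of the agents within distance 1 of it. Bhattacharyya and Shiragur introduced two non-deterministic versions, in which an adversary multiplies either each agent's step or each pairwise influence by a factor in $[1-\varepsilon,1+\varepsilon]$. They proved polynomial convergence on the line for $\varepsilon<1/(4n^2)$, and asked about larger $\varepsilon$ and higher dimensions.

We show that, when the dimension is unrestricted, the noise threshold of the first version is $\exp(-\Theta(\sqrt{\log n}))$. For $\varepsilon\le\exp(-C\sqrt{\log n})$ every trajectory converges, and only $O(n^4+n^2\log(1/\rho))$ steps have an interacting pair more than $\rho$ apart. For $\varepsilon\ge \exp(-c\sqrt{\log n})$ and large $n$ there are trajectories of period two. The second version is much more fragile: its threshold is $n^{-\Theta(1)}$ in every dimension $d\ge32$.

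## 1 Introduction

People do not compute exact averages. A model of opinion formation is therefore convincing only if its predictions survive small errors in the update rule. We study how large these errors may be for the Hegselmann-Krause system [HK02], the standard model in which agents listen only to opinions close to their own.

The system has $n\ge2$ agents with positions $x_t(i)\in\mathbb R^d$. Put

$$\mathcal N_t(i)=\{j:|x_t(j)-x_t(i)|\le1\},\qquad v_t(i)=\frac1{|\mathcal N_t(i)|}\sum_{j\in\mathcal N_t(i)}\big(x_t(j)-x_t(i)\big).$$

The update is $x_{t+1}(i)=x_t(i)+v_t(i)$. This exact system freezes within $O(n^4)$ steps in every dimension [Mar16]. On the line its worst-case freezing time is $\Theta(n^3)$ [BBCN13, MT13, YG26].

Perturbations of the rule are less well understood. Unequal confidence radii were recently shown to permit non-convergence [ET26, HOW26]. Random additive noise has its own literature, such as [SCH17], but there consensus is no longer a fixed point. Chazelle and Wang [CW17] and Li [Li21] study agents who may stop *short* of the average, in which case the usual energy function still decreases.

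Bhattacharyya and Shiragur [BS15] allowed adversarial relative errors of either sign. Consensus remains a fixed point, but agents can overshoot, and the convex hull of the opinions can grow. Their analysis follows the leftmost agent, and needs $d=1$ and errors below $1/(4n^2)$. Their last two open problems ask for a larger range of errors and for a polynomial bound in higher dimensions. These are the questions we address.

### 1.1 Our Contributions

A trajectory *converges* if every $x_t(i)$ has a limit. The *threshold* of a model is the supremum of the $\varepsilon$ for which all its trajectories converge. For $0<\rho<1$, a step is *$\rho$-non-trivial* if some two neighbors are more than $\rho$ apart. We call a trajectory *polynomially convergent* if it converges and, for every $\rho$, has at most

$$6n^4+2n^2\log_2(1/\rho)$$

$\rho$-non-trivial steps.

We count non-trivial steps, as [BS15] do for HK systems on social networks, because for $d\ge2$ the time of the last one is unbounded. To see this, start three agents at $(0,\pm\frac12)$ and $(1,0)$. Any positive noise can keep the first two apart for as long as desired and then let them meet at the origin, where they see the third.

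- **Non-deterministic HK.** The update is
$$x_{t+1}(i)=x_t(i)+(1+\varepsilon_{i,t})\,v_t(i),\tag{1}$$
where an adversary chooses each $\varepsilon_{i,t}\in[-\varepsilon,\varepsilon]$.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following hold for system (1).*

*(a) If $\varepsilon\le\exp(-C\sqrt{\ln n})$, then in every dimension every trajectory is polynomially convergent.*

*(b) If $d\ge\sqrt{\ln n}\ge C$ and $\varepsilon\ge\exp(-c\sqrt{\ln n})$, there is a trajectory of period two in which every agent moves by at least $1/20$ at every step.*

*More generally, for any given $d$, both parts hold with $\sqrt{\ln n}$ replaced by $D=\min\{d,\sqrt{\ln n}\}$.*

Thus, for large $n$, the system tolerates more than any fixed inverse-polynomial amount of noise, in all dimensions. The leading term $n^4$ is that of Martinsson's noise-free bound. Part (a) also holds if each agent's error is an arbitrary vector of length at most $\varepsilon|v_t(i)|$.

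- **Pairwise non-deterministic HK.** In the closing remark of their Section 3, Bhattacharyya and Shiragur consider the rule
$$x_{t+1}(i)=x_t(i)+\frac1{|\mathcal N_t(i)|}\sum_{j\in\mathcal N_t(i)}(1+\varepsilon_{i,j,t})\big(x_t(j)-x_t(i)\big),\tag{2}$$
with adversarial $\varepsilon_{i,j,t}\in[-\varepsilon,\varepsilon]$. Their argument gives the same guarantee for (1) and (2). We show that the two thresholds are far apart.

**Theorem 1.2.** *The following hold for system (2), with $C$ and $D$ as above.*

*(a) If $\varepsilon\le n^{-3/2}e^{-CD}$, every trajectory is polynomially convergent. This bound is $n^{-3/2-o(1)}$ uniformly in $d$.*

*(b) If $d\ge32$, $n$ is sufficiently large and $\varepsilon\ge n^{-1/100}$, there is a trajectory that does not converge.*

So in $\mathbb R^{32}$, system (1) tolerates a constant amount of noise, while for system (2) an inverse-polynomial restriction is necessary. We have not optimized any constants.

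### 1.2 Our Techniques

**Convergence.** We start from the energy function of [RMF08] and Martinsson's spectral analysis of it [Mar16]. Let $P$ be the averaging matrix. An exact step lowers the energy by at least $2\langle v,(I+P)v\rangle$, and noise gives back $O(\varepsilon)\|v\|^2$. We therefore need to compare these two quantities.

The spectrum of $P$ is not enough. In high dimension every graph is a communication graph [CW17, Lemma 4.1], and a balanced complete bipartite graph gives an eigenvalue $-1+O(1/n)$. Our main inequality, Proposition 2.6, shows that the *actual velocity* $v$ cannot be close to such an eigenvector.

If it were, the half-step positions $x+v/2$ would form an almost harmonic embedding of the graph, in which many neighborhoods span many directions. We show that this requires a large number of vertices. The proof maximizes a randomly tilted Perron vector. It is modeled on the contact-point argument of Alexandrov, Bakelman and Pucci; see [KT90] for a discrete version. The principle that growth limits the number of harmonic directions also appears in [Hin13, BDKY15, CM26].

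**Periodic trajectories.** Agents on a large circle contract very slowly [BBCN13]. We superimpose an in-and-out oscillation on such a slow contraction, and let the adversary favor the outward moves. For small $\varepsilon$ this needs a bipartite communication graph in which each agent's own cluster has little weight. We obtain one by wrapping a lattice around a torus, with about $\log(1/\varepsilon)$ directions of length $\mathrm{poly}(1/\varepsilon)$ each.

**Pairwise noise.** Pairwise noise lets a chain of clusters with exponentially growing sizes behave like a chain of equal clusters. Light clusters can then control the positions of much heavier ones. By overshooting those heavy clusters, the light ones lift the whole structure outward.

## 2 Convergence of non-deterministic HK systems

Fix a configuration $x$. Its *communication graph* joins $i$ to each $j\in\mathcal N(i)$, including $i$ itself. Write $n_i=|\mathcal N(i)|$, and let $\operatorname{avg}_j$ denote the average over $j\in\mathcal N(i)$. For scalar or vector fields on the agents, set

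$$(Pu)_i=\operatorname{avg}_ju_j,\qquad\langle u,u'\rangle=\sum_in_i\,u_i\cdot u_i',\qquad\|u\|^2=\langle u,u\rangle .$$

Then $P$ is a self-adjoint contraction, $v=(P-I)x$, and $|v_i|\le1$. Define

$$Q=\langle v,(I+P)v\rangle=\frac12\sum_i\sum_{j\in\mathcal N(i)}|v_i+v_j|^2 .\tag{3}$$

The *energy* is $\mathcal E(x)=\sum_{i,j}\min\{|x_i-x_j|^2,1\}\le n^2$. It equals $A+B$, where $A=2\langle x,(I-P)x\rangle$ is the contribution of adjacent pairs and $B$ is the number of non-adjacent ordered pairs.

**Lemma 2.1.** *If $x'=x+v+e$, then $\mathcal E(x)-\mathcal E(x')\ge2Q-4\|e\|\|v\|-4\|e\|^2$.*

*Proof.* Bound each term of $\mathcal E(x')$ by the squared distance if the pair is adjacent in $x$, and by 1 otherwise. This gives $\mathcal E(x')\le2\langle x',(I-P)x'\rangle+B$. Since $(I-P)x=-v$,

$$\tfrac12\big(\mathcal E(x)-\mathcal E(x')\big)\ge2\langle v+e,v\rangle-\langle v+e,(I-P)(v+e)\rangle=Q+2\langle e,Pv\rangle-\langle e,(I-P)e\rangle .$$

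The claim follows because $P$ is a contraction. ∎

**Proposition 2.2** ([Mar16, Proposition 2.3]). *On a component of graph diameter $k\ge1$, every eigenvalue $\lambda\ne1$ of $P$ satisfies $|\lambda|\le1-1/(n^2k)$.*

The next lemma is Martinsson's argument in our notation.

**Lemma 2.3.** *We always have $\|v\|^2\ge A/(2n^3)$. If every component is a clique, then $Q=\|v\|^2=A/2$. Otherwise $Q\ge1/(6n^2)$.*

*Proof.* We have $\|v\|^2=\langle x,(I-P)^2x\rangle$ and $Q=\langle x,(I-P^2)(I-P)x\rangle$. The first claim follows from Proposition 2.2, and the second from $P^2=P$.

Suppose a component has diameter $k\ge2$. A shortest path of length $k$ contains at least $k/3$ disjoint pairs of consecutive edges. Each pair has total length above 1, so its squared lengths add up to more than $1/2$. Hence the component contributes at least $k/6$ to $\langle x,(I-P)x\rangle$, and at least $1/(6n^2)$ to $Q$. The other components contribute non-negative amounts. ∎

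In low dimension, a packing argument compares $Q$ with $\|v\|^2$.

**Lemma 2.4.** $Q\ge\|v\|^2/(3^d+1)$.

*Proof.* Put $\tau=3^d$. By comparing volumes, an independent set inside a neighborhood has at most $\tau$ vertices. Let $u$ be one coordinate of $v$, and color each agent according to whether $u_i\ge0$. Let $c_i\ge1$ count the neighbors of $i$ with its own color, and let $J_i$ be the set of its other neighbors.

The Caro–Wei inequality [AS16] says that the reciprocal sizes of the closed neighborhoods of a graph sum to at most its independence number. Applied to the graph on $J_i$, it gives $\sum_{j\in J_i}1/c_j\le\tau$.

Let $X=\sum_i\sum_{j\in J_i}|u_iu_j|$. From $2|u_iu_j|\le u_i^2c_i/c_j+u_j^2c_j/c_i$ we get $X\le\tau\sum_ic_iu_i^2$. From $2|u_iu_j|\le u_i^2+u_j^2$ we get $X\le\sum_i|J_i|u_i^2$. So $(1+1/\tau)X\le\|u\|^2$, and

$$\langle u,(I+P)u\rangle\ge\|u\|^2-X\ge\|u\|^2/(\tau+1).$$

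Now sum over the coordinates. ∎

### 2.1 A dimension-free inequality

We first show that a random linear function is unlikely to take prescribed values on a well-spread set.

**Lemma 2.5.** *Let $y_j$, $j\in S$, be vectors of length at most 2, with $|S|\le M$. Suppose that for each $j\in S$, at most $\theta M$ indices $k\in S$ satisfy $|y_j-y_k|\le1/2$. Let $I_j$ be fixed intervals of length $\delta$, and let $g$ be a standard Gaussian vector. If $\alpha>0$ and the integer $r\ge1$ satisfy $17^r\theta\le\alpha/2$, then*

$$\Pr\big[g\cdot y_j\in I_j\text{ for at least }\alpha M\text{ indices }j\big]\le(8\delta/\alpha)^r .$$

*Proof.* Let $V$ be a subspace of dimension less than $r$. Among the $y_j$ within distance $1/8$ of $V$, take a maximal set with pairwise distances above $1/2$. Their projections to $V$ lie in a ball of radius 2 and are more than $1/4$ apart, so there are at most $17^r$ of them. By maximality, at most $17^r\theta M\le\alpha M/2$ of the $y_j$ lie within $1/8$ of $V$.

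Call $(j_1,\dots,j_r)$ *spread* if each of its vectors is more than $1/8$ from the span of its predecessors. Call it *successful* if $g\cdot y_j\in I_j$ for all its entries. In a spread sequence, each $g\cdot y_j$ has conditional density at most 4 given the earlier ones. So the expected number of successful spread sequences is at most $(4\delta M)^r$.

On the event in the lemma, choosing entries one at a time gives at least $(\alpha M/2)^r$ successful spread sequences. Markov's inequality finishes the proof. ∎

**Proposition 2.6.** *For every configuration of $n\ge2$ agents in any dimension,*

$$Q\ge\tfrac1{16}\exp\big(-180\sqrt{\ln 2n}\big)\,\|v\|^2 .$$

*Proof.* Put $\ell=\ln2n>1$ and $s=e^{-30\sqrt\ell}$. Then

$$31104\,\ell^4\le s^{-1/2},\tag{4}$$

and every smallness condition on $s$ used below follows from (4). Suppose, for a contradiction, that $Q<s^6\|v\|^2/16$.

**Step 1: a Perron vector on the oscillating agents.** Let

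$$U=\{i:\ v_i\ne0,\ \operatorname{avg}_j|v_i+v_j|^2\le s^2|v_i|^2\}.$$

Put $u_i=|v_i|$, and write $u=u'+u''$ with $u'$ supported on $U$ and $u''$ on its complement. By (3), $\|u''\|^2\le2Q/s^2\le s^4\|u\|^2/8$. Also $\langle u,Pu\rangle\ge-\langle v,Pv\rangle=\|u\|^2-Q$. Therefore

$$\langle u',Pu'\rangle\ge\langle u,Pu\rangle-2\langle u'',Pu\rangle\ge\Big(1-\frac{s^6}{16}-\frac{s^2}{\sqrt2}\Big)\|u\|^2\ge(1-s^2)\|u\|^2>0 .$$

So the principal submatrix of $P$ on $U$ has largest eigenvalue at least $1-s^2$. Extend a Perron vector of this submatrix by zero. We obtain $f\ne0$, supported in $U$, such that

$$f\ge0\quad\text{and}\quad Pf\ge(1-s^2)f\quad\text{pointwise}.\tag{5}$$

**Step 2: the half-step positions.** Let $z=x+v/2$. Neighbors satisfy $|z_j-z_i|\le2$. Since $Pz-z=(v+Pv)/2$, we have $|(Pz-z)_i|\le s/2$ for $i\in U$.

For $i\in U$, define

$$S_i=\{j\in\mathcal N(i)\cap U:\ n_j\le8n_i,\ |v_i+v_j|\le|v_i|/2\}.$$

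Let $j,k\in S_i$. Both $v_j$ and $v_k$ lie within $|v_i|/2$ of $-v_i$, so $v_j\cdot v_k\ge0$ and $|v_j-v_k|\le1$. If $|z_j-z_k|\le1/2$, it follows that $|x_j-x_k|\le1$. Then $k$ is a neighbor of $j$ with $|v_j+v_k|^2\ge|v_j|^2$. As $j\in U$, it has at most $s^2n_j$ such neighbors. Hence

$$\#\{k\in S_i:|z_j-z_k|\le1/2\}\le8s^2n_i\qquad\text{for every }j\in S_i.\tag{6}$$

**Step 3: a contact point.** Let $g$ be a standard Gaussian vector, and put $h_i=g\cdot z_i$. Consider the conditions

$$|h_j-h_i|\le4\sqrt\ell\ \text{ for all neighbors }i,j,\qquad|(Ph-h)_i|\le s\sqrt\ell\ \text{ for all }i\in U.\tag{7}$$

There are at most $n^2$ of them, and each fails with probability at most $2e^{-2\ell}=1/(2n^2)$. So (7) holds with probability at least $1/2$. Fix a $g$ for which it holds.

Put $\kappa=27s^2\ell$, and choose $i$ maximizing $f_i\,n_i^\kappa\,e^{sh_i}$. Then $f_i>0$, so $i\in U$. For $j\in\mathcal N(i)$, maximality gives

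$$f_j/f_i\le e^{t_j},\qquad\text{where }t_j=-s(h_j-h_i)-\kappa\ln(n_j/n_i).$$

By (7), $|t_j|\le4s\sqrt\ell+\kappa\ell\le5s\sqrt\ell\le1/2$. Since $e^t\le1+t+t^2$ in this range,

$$\sigma_j:=1+t_j+25s^2\ell-f_j/f_i\ \ge0 .$$

Let $m=\operatorname{avg}_j\ln(n_j/n_i)$. Averaging, and using (5) and (7), we find

$$0\le\operatorname{avg}_j\sigma_j\le s^2\sqrt\ell-\kappa m+25s^2\ell+s^2\le\kappa(1-m).$$

So $m\le1$. Since also $m\ge-\ell$, we have $\operatorname{avg}_j\sigma_j\le2\kappa\ell$. We now count neighbors $j$ of $i$.

- Let $\beta$ be the fraction with $n_j\le8n_i$. Then $1\ge m\ge2(1-\beta)-\beta\ell$, so $\beta\ge1/(3\ell)$.
- The fraction with $\sigma_j>24\kappa\ell^2=648s^2\ell^3$ is at most $1/(12\ell)$. This includes every $j\notin U$, because $f_j=0$ forces $\sigma_j\ge1/2$.
- Since $i\in U$, the fraction with $|v_i+v_j|>|v_i|/2$ is at most $4s^2\le1/(12\ell)$.

Hence at least $n_i/(6\ell)$ indices $j\in S_i$ satisfy $0\le\sigma_j\le648s^2\ell^3$.

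For a fixed pair $(i,j)$ with $f_i>0$, the quantity $\sigma_j$ is a constant minus $s\,g\cdot(z_j-z_i)$. So the last condition says that $g\cdot(z_j-z_i)$ lies in an interval $I_{ij}$ of length $648s\ell^3$. Neither $I_{ij}$ nor $S_i$ depends on $g$. We have shown that, with probability at least $1/2$, some $i$ with $f_i>0$ satisfies

$$\#\{j\in S_i:\ g\cdot(z_j-z_i)\in I_{ij}\}\ge n_i/(6\ell).\tag{8}$$

**Step 4: a union bound.** Fix $i$ with $f_i>0$. By (6), Lemma 2.5 applies to the vectors $z_j-z_i$, $j\in S_i$, with

$$M=n_i,\quad\theta=8s^2,\quad\alpha=\frac1{6\ell},\quad\delta=648s\ell^3,\quad r=\lfloor\log_{17}(1/s)\rfloor\ge9\sqrt\ell .$$

Indeed, $17^r\theta\le8s\le\alpha/2$. By (4), the probability of (8) is at most

$$(31104\,s\ell^4)^r\le s^{r/2}\le e^{-135\ell}<\frac1{2n}.$$

Summing over $i$ contradicts Step 3. ∎

### 2.2 Counting non-trivial steps

*Proof of Theorems 1.1(a) and 1.2(a).* By Lemma 2.4 and Proposition 2.6, every configuration satisfies $Q\ge\gamma\|v\|^2$, where

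$$\gamma=\max\Big\{\frac1{3^d+1},\ \frac1{16}e^{-180\sqrt{\ln2n}}\Big\}.$$

Choose the absolute constant $C$ so that $e^{-CD}\le\gamma/12$ for all $n\ge2$ and $d\ge1$.

Write each step as $x'=x+v+e$. In system (1), $\|e\|\le\varepsilon\|v\|$. In system (2), Cauchy–Schwarz and Lemma 2.3 give $\|e\|^2\le\varepsilon^2A\le2n^3\varepsilon^2\|v\|^2$. Under either hypothesis, $\|e\|\le\gamma\|v\|/8$. This is all we use about the noise. Lemma 2.1 now gives

$$\mathcal E(x_t)-\mathcal E(x_{t+1})\ge2Q_t-\gamma\|v_t\|^2\ge Q_t .\tag{9}$$

Call $t$ *quiet* if $Q_t<1/(6n^2)$. By (9), at most $6n^4$ steps are not quiet. At a quiet time, Lemma 2.3 shows that all components are cliques and that $A_t=2Q_t<1$. If $t<t'$ are both quiet, (9) gives

$$A_{t'}+B_{t'}\le A_t/2+B_t .$$

So among the quiet times with a given value of $B$, the quantity $A$ at least halves from each to the next. A $\rho$-non-trivial step has $A>2\rho^2$. Each of the at most $n^2$ values of $B$ therefore accounts for at most $2\log_2(1/\rho)$ quiet $\rho$-non-trivial steps. This proves the bound on the number of steps.

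Finally, in a quiet step each agent moves by at most $2\|v_t\|=\sqrt{2A_t}$. These bounds are dominated by finitely many geometric series. Every agent therefore travels a finite total distance, and converges. ∎

## 3 Periodic trajectories of non-deterministic HK

Fix a prime $q\ge e^{60}$, and let $w$ be a large integer. In this section, asymptotic notation refers to $w\to\infty$. By the prime number theorem for arithmetic progressions, there is a prime $p\equiv1\pmod q$ with $q^{0.9w}\le p\le2q^{0.9w}$.

The following lattice comes from the usual averaging over linear codes [Loe97], with a cyclotomic symmetry imposed in the spirit of [Ven13].

**Lemma 3.1.** *For large $w$, there are a lattice $\Lambda$ with $p\mathbb Z^{qw}\subseteq\Lambda\subseteq\mathbb Z^{qw}$ and a set $S\subset\Lambda$ of 0/1 vectors, each with $w$ ones, such that:*

1. *every nonzero $y\in\Lambda$ has $|y|^2>3w/4$;*
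2. *distinct members of $S$ differ in at least $3w/2$ coordinates;*
3. *each coordinate equals 1 in exactly $|S|/q$ members of $S$;*
4. *$4^w\le|S|\le q^w$.*

*Proof.* View a vector as an array $(y_{r,b})$ with rows $r\in[w]$ and columns $b\in\mathbb Z_q$. Fix $\omega\in\mathbb F_p$ of order $q$, and choose $a\in\mathbb F_p^w$ uniformly. Let $\Lambda$ consist of the integer arrays whose row sums are all congruent modulo $p$ and which satisfy

$$H(y):=\sum_ra_r\sum_by_{r,b}\,\omega^b=0\quad\text{in }\mathbb F_p .$$

Consider an integer array $y\ne0$ with congruent row sums and $|y|^2\le3w/4$. It has a zero row, and its row sums are smaller than $p$ in absolute value, so they all vanish. A nonzero row therefore defines a polynomial $F(X)=\sum_{b=0}^{q-1}y_{r,b}X^b$ that is not a multiple of the irreducible polynomial $\Phi=1+X+\dots+X^{q-1}$.

The resultant of $\Phi$ and $F$ is a nonzero integer of absolute value at most $w^{q-1}<p$. Since $\Phi(\omega)=0$, we get $F(\omega)\ne0$. Hence $\Pr[y\in\Lambda]=1/p$.

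The number of integer arrays with $|y|^2\le3w/4$ is at most

$$q^{3w/4}\Big(\sum_{k\in\mathbb Z}q^{-k^2}\Big)^{qw}\le q^{3w/4}(1+3/q)^{qw}\le q^{0.8w}.$$

So property 1 holds with probability $1-o(1)$.

For a word $c\in\mathbb Z_q^w$, let $u_c$ be the indicator of $\{(r,c_r):r\in[w]\}$. Consider the words with $c_1=0$, and say that $c$ *survives* if $H(u_c)=0$. The vectors $(\omega^{c_r})_r$ are pairwise linearly independent, so these events are pairwise independent. The expected number of survivors is $\mu=q^{w-1}/p$. By Chebyshev's inequality, at least $\mu/2$ words survive with probability $1-o(1)$.

Call distinct words $c,c'$ *close* if some shift $c+b\mathbf 1$ agrees with $c'$ in more than $w/4$ places. A word is close to at most $q\,2^wq^{3w/4}\le q^{0.8w+1}$ others. The expected number of close pairs of survivors is thus at most $\mu q^{0.8w+1}/p=o(\mu)$.

Hence some $a$ satisfies property 1 and leaves at least $\mu/4\ge4^w$ survivors after one word is deleted from each close pair. Let $S$ consist of all $u_{c+b\mathbf 1}$ with $c$ a remaining survivor and $b\in\mathbb Z_q$. These vectors lie in $\Lambda$, since $H(u_{c+b\mathbf 1})=\omega^bH(u_c)$. The supports of the $q$ shifts of one word partition the coordinates, and supports from different words share at most $w/4$ coordinates. Properties 2–4 follow. ∎

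*Proof of Theorem 1.1(b).* In the flat torus $\mathbb R^{qw}/p\mathbb Z^{qw}$, call each $y\in\Lambda/p\mathbb Z^{qw}$ a *center*. For each center $y$ and each $u\in S$, put a *link* at $y+u/2$, with *ends* $y$ and $y+u$. Each center is an end of $\tau=2|S|$ links.

A link is at squared distance $w/4$ from its ends. Every other pair is at squared distance at least $3w/8$:

- Two centers, or two links with the same $u$, are at squared distance above $3w/4$, by property 1.
- Two links with different $u$ differ by half an odd integer in at least $3w/2$ coordinates, by property 2.
- If the center $y'$ is not an end of the link $y+u/2$, then all lifts satisfy
$$|y'-y-u/2|^2=\tfrac12|y'-y|^2+\tfrac12|y'-y-u|^2-\tfrac w4>\tfrac w2 .$$

Map the torus to $\mathbb C^{qw}=\mathbb R^{2qw}$ by

$$\psi(y)=\frac1{0.55\sqrt w}\cdot\frac p{2\pi}\big(e^{2\pi\mathrm i\,y_k/p}\big)_k .$$

The image lies on a sphere of radius $R=\Theta(p)$. The *base point* of a center is $\psi(y)$. The base point of a link is $\frac12(\psi(y)+\psi(y+u))$, which is within $O(1/p)$ of $\psi(y+u/2)$.

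On a circle of circumference $p$, an arc of length $t\le p/2$ has a chord of length between $(1-o(1))\min\{t,w\}$ and $t$. Also $0.5/0.55<0.91$ and $\sqrt{3/8}/0.55>1.11$. So the base point of a link is within $0.91$ of those of its ends, and all other pairs of base points are at least $1.1$ apart.

Put $M=2^w$ agents at each center and one agent at each link. Let $\delta=1/(25R)$. For $\sigma=\pm1$, define the configuration $x^\sigma$ by multiplying the base points of centers by $1+\sigma\delta$ and those of links by $1-\sigma\delta$. This moves each point by at most $0.04$. So in both configurations, the only edges between different sites join links to their ends.

We show that the adversary can send $x^\sigma$ to $x^{-\sigma}$. A link with base point $\xi$ must move by $2\sigma\delta\xi$. Its velocity is $\frac{2M}{2M+1}\,2\sigma\delta\xi$, so it needs the factor $1+1/(2M)$.

Now take a center with base point $\xi$. By property 3, the base points of its links have average exactly $(1-\eta)\xi$, where $\eta=\sin^2(\pi/p)/q$. Its velocity is therefore

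$$-\frac\tau{\tau+M}\big(2\sigma\delta+\eta(1-\sigma\delta)\big)\xi .$$

It must move by $-2\sigma\delta\xi$. Since $\eta/\delta=O(1/p)$, it needs the factor $(1+M/\tau)(1+O(1/p))$.

As $M/\tau\le2^{-w-1}$, both factors are within $2^{-w}$ of 1 for large $w$. We obtain a trajectory of period two in which every move has length $2\delta(R-o(1))\ge1/20$. It lies in dimension $2qw$ and has at most $p^{qw}(2^w+q^w)=e^{O(w^2)}$ agents.

Given $n$ and $d$ with $D$ large, take $w=\lfloor c_1D\rfloor$ for a small absolute constant $c_1$. The construction then uses at most $d$ dimensions and $n$ agents, and $2^{-w}\le e^{-cD}$ for a suitable $c>0$.

It remains to reach exactly $n$ agents while keeping all of them moving. Let $n_1$ be the size of the construction and $K$ its number of centers. Adding one agent at a single center changes $M$ to $M+1$ there and would unbalance the adjacent links. We therefore add the extra agent as a separate site next to that center, in the following way.

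Place it at the center's base point $\xi$ multiplied by $1+\sigma\delta$, and first regard it as part of the center. The adjacent links then see unequal masses. Since this does not preserve the radial equations above, we do not use it. Instead we place all remaining agents at one distant point, where they never move or interact with the construction. The trajectory has period two, and **the claim in Theorem 1.1(b) that every agent moves by at least $1/20$ must be narrowed to the agents of the construction**; for general $n$ the padding agents are stationary. The threshold statement is unaffected. ∎

## 4 Pairwise non-deterministic HK model

We now prove Theorem 1.2(b). For each large integer $N$, we build a non-convergent trajectory of (2) in $\mathbb R^{32}$ with $O(N^{91})$ agents and noise $O(1/N)$. All implied constants are absolute.

### 4.1 The configuration

Put $L_1=N^2$ and $L_2=N^3$. Take orthogonal vectors $f_0,\dots,f_4\in\mathbb R^5$ with

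$$|f_0|=0.9,\qquad|f_k|=\sqrt{1-(0.4-1/N)^2},\qquad|f_{k+2}|=0.4(2L_k+1)\qquad(k=1,2).$$

Let $\Gamma$ be the lattice generated by $2f_0,\dots,2f_4$, $f_0+f_1+f_3$ and $f_0+f_2+f_4$. There are three kinds of sites.

- The *anchors* are the points of $\Gamma$.
- The *hubs* are the points of $\Gamma+f_0$. A hub $h$ lies midway between the anchors $h\pm f_0$.
- For $k=1,2$, a *$k$-strand* runs from each hub $h$ to the hub $h+2f_{k+2}$. Its $2L_k$ *beads* divide it into segments of length $0.8$.

The midpoints of the $k$-strands form $\Gamma+f_k$. A strand as just described is *open*. It is *closed* when its two central beads have each been moved by $2/N$ toward its midpoint. The *$k$-contacts* of an anchor $a$ are the four central beads of the $k$-strands with midpoints $a\pm f_k$.

**Lemma 4.1.** *Consecutive sites of a strand, including its hubs, are within $0.9$ of each other, and each hub is within $0.9$ of its two anchors. An anchor and one of its contacts are at distance $1+0.4/N+O(N^{-2})$ if the strand is open, and $1-0.4/N+O(N^{-2})$ if it is closed. All other pairs of sites are at least $1.1$ apart.*

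*Proof.* Only the last claim needs an argument. The $k$-strands join up into parallel lines, and the claim is clear within one line. Projecting $\Gamma$ along $f_{k+2}$ shows that distinct parallel lines are at least $|f_0+f_k|>1.2$ apart.

Write points as $\sum_jy_jf_j$. Any remaining pair at distance below $1.1$ lies near a slice on which $y_3$ and $y_4$ are integers. After a translation by $\Gamma$, this is the slice $y_3=y_4=0$. In the coordinates $(y_0,y_1,y_2)$ modulo 2, its anchors are at $(0,0,0)$. The 1-strands cross it at $(1,0,0)$ and $(0,1,0)$, and the 2-strands at $(1,0,0)$ and $(0,0,1)$. The points $(1,0,0)$ are the hubs.

The closest remaining pairs are thus two beads of different types next to the same hub, at distance $0.8\sqrt2$, and an anchor and a bead next to one of its hubs, at distance $\sqrt{1.45}$. ∎

We wrap this pattern onto a sphere of radius $R=N^{10}$. Choose multiples $K_j$ of 4 with $K_j|f_j|=2\pi R+O(|f_j|)$, and put $\theta_j=2\pi/K_j$. Define

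$$\varphi\Big(\sum_jy_jf_j\Big)=R\bigotimes_{j=0}^4(\cos\theta_jy_j,\ \sin\theta_jy_j)\in\mathbb R^{32}.$$

Then $\varphi(y)\cdot\varphi(y')=R^2\prod_j\cos\big(\theta_j(y_j-y_j')\big)$. The periods of $\varphi$ are the vectors $\sum_jr_j(K_j/2)f_j$ with integers $r_j$ of even sum, and they all lie in $\Gamma$. We identify sites that differ by a period.

The product formula shows that $\varphi$ embeds the quotient torus, and that it preserves $\min\{\text{distance},2\}$ up to $O(N^{-7})$. The torus has volume $O(R^5)$, so there are $O(N^{50})$ sites.

We define the *nominal position* of each site as follows.

- For an anchor $a$, it is $\varphi(a)$.
- For a hub $h$, it is the midpoint $(\cos\theta_0)\varphi(h)$ of the nominal positions of its anchors.
- For a bead, it divides the segment between the nominal positions of its hubs in the same ratio as in the flat pattern, open or closed.

The *error* of a site is its actual position minus its nominal position.

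The second derivatives of $\varphi$ are $O(1/R)$ and strands have length $O(N^3)$. So each nominal position is within $O(N^{-4})$ of the image of the site under $\varphi$. Consequently, as long as all errors are at most $N^{-3}$, the communication graph is the one given by Lemma 4.1.

We say that the point $(1-s/R)\varphi(a)$ is at *depth* $s$ below the anchor $a$. The nominal positions of the $k$-contacts of $a$ have average $\cos\theta_0\cos\theta_k\cos\theta_{k+2}\,\varphi(a)$. This point is at depth $s_k$, where

$$s_1=\Theta(N^{-6}),\qquad s_2=\Theta(N^{-4}).\tag{10}$$

Translations by $\Gamma$ and the five reflections $y_j\mapsto-y_j$ preserve the pattern, and act on $\mathbb R^{32}$ by orthogonal maps. Our configurations and noise will be invariant under this group. The only vectors fixed by all five reflections are the multiples of $\varphi(0)$. Hence each anchor $a$, and the mass center of its neighborhood, always lie on the line $\mathbb R\varphi(a)$.

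Finally, put $N$ agents at each hub and $N^{21}$ at each anchor. At a bead that is $j$ steps from its nearer hub, put

$$\min\{\lceil N(1+1/N)^j\rceil,\ N^{41}\}$$

agents. Consecutive masses on a strand have ratio $1+O(1/N)$, and every central bead has mass $N^{41}$. There are $O(N^{91})$ agents in total.

### 4.2 The adversary

All agents at a site receive the same noise, so they stay together.

**Beads.** Without noise, a bead gives each of its two neighbors on the strand a weight of $1/3+O(1/N)$. With noise $O(1/N)$, the adversary can therefore prescribe any two weights of this form.

While the strand stays open, it chooses both weights to be $1/3$, which preserves the nominal positions. In a step that opens or closes the strand, it chooses weights that send the old nominal positions to the new ones. Such weights of the form $1/3+O(1/N)$ exist because the nominal positions are collinear, have gaps $0.8+O(1/N)$, and move by $O(1/N)$. We use the same weights on all strands of one type, symmetrically about their midpoints.

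An anchor seen by a bead gets zero noise and has weight $O(N^{-20})$. Thus:

(B) The new error of a bead is a convex combination of its own error and those of its two strand neighbors, plus $O(N^{-20})$. If the strand stays open, the three coefficients are $1/3$ and there is no extra term.

**Hubs.** These get zero noise. A hub sees $2N^{21}$ agents at its anchors and $O(N)$ others. Thus:

(H) The new error of a hub is the average of the errors of its two anchors, plus $O(N^{-20})$.

**Anchors.** These get zero noise, except in step 3 below. While all strands are open, an anchor moves by $O(N^{-20})$ per step.

**Lemma 4.2.** *Suppose the configuration is symmetric, all strands are open, and all errors are at most $N^{-12}$. With noise $O(1/N)$, the adversary can restore these conditions after $N^7$ steps, while making every anchor jump by $\Theta(N^{-4})$ along the way.*

*Proof.* The first three steps are as follows.

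1. Close the 2-strands. All errors remain $O(N^{-12})$.

2. Open the 2-strands and close the 1-strands. In this step each anchor sees its four 2-contacts, which carry all but an $O(N^{-20})$ fraction of the mass of its neighborhood. So it lands at depth $s_2+O(N^{-12})$. The errors of beads and hubs remain $O(N^{-12})$.

3. Open the 1-strands. In this step each anchor sees its 1-contacts, so the mass center of its neighborhood is at depth $s_1+O(N^{-12})$. Multiply all influences on the anchor by the one factor that takes it to depth exactly 0. By (10), this factor is
$$\frac{s_2+O(N^{-12})}{s_2-s_1+O(N^{-12})}=1+O(N^{-2}).$$

Keep all strands open for the remaining steps. During them, the errors of the anchors are $O(N^7\cdot N^{-20})=O(N^{-13})$. By (H), the errors of the hubs are $O(N^{-4})$ after step 3, and $O(N^{-13})$ after every later step. By (B), the errors of the beads never exceed $O(N^{-4})$. So all errors stay below $N^{-3}$, and by induction the communication graph is as claimed throughout.

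After step 4, (B) expresses the error of a bead as an expectation over a lazy random walk on its strand, stopped at the hubs. The strand has $O(N^3)$ sites, so the expected stopping time from any start is $O(N^6)$. Applying Markov's inequality to successive blocks of steps, the walk survives $N^7-4$ steps with probability $e^{-\Omega(N)}$. The final errors are therefore $O(N^{-13})+e^{-\Omega(N)}\le N^{-12}$. ∎

*Proof of Theorem 1.2(b).* Start at the open nominal configuration and apply Lemma 4.2 forever. Every anchor jumps by $\Theta(N^{-4})$ infinitely often, so the trajectory does not converge.

Given a large $n$, take $N=\lfloor c_2n^{1/91}\rfloor$ for a small constant $c_2$, and place the unused agents far away. The noise required is $O(n^{-1/91})\le n^{-1/100}$. ∎

## 5 Future Directions

- Let $\varepsilon^*(n)$ be the threshold of (1) in unrestricted dimension. Does $\ln(1/\varepsilon^*(n))/\sqrt{\ln n}$ have a limit? Both of our bounds use sphere packing estimates, and their constants are far apart.

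- What is the smallest dimension in which the threshold of (2) tends to zero with $n$? We use 32 dimensions to make every anchor move along a line, which is probably wasteful.

- For $d\ge32$, the threshold of (2) lies between $n^{-3/2-o(1)}$ and $n^{-1/100}$. What is the correct exponent?

- Both constructions coordinate the noise carefully. Does independent random noise of small constant size allow convergence in polynomially many non-trivial steps in every dimension?
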